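# Divergence of Cumulative Step-Size Adaptation on a Smooth Strongly Convex Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** An evolution strategy multiplies a rank-weighted average of Gaussian samples by a step size. Cumulative step-size adaptation (CSA), the rule used in CMA-ES, learns this step size from the length of a discounted sum of past steps. The elitist strategy with the one-fifth success rule converges linearly on smooth strongly convex functions, and it has been open whether CSA has the same guarantee. We show that it does not. In every sufficiently large dimension, the isotropic evolution strategy with CSA and its default parameters diverges geometrically on an explicit smooth strongly convex function. Divergence is almost sure and occurs from every initial state. The function is a sum of two squared hinges and a diagonal quadratic. It makes selection act in short bursts, which the rule mistakes for evidence that its steps are too small. The result covers both standard forms of CSA and persists under arbitrarily strong damping.

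## 1. Introduction

Evolution strategies are zeroth-order methods that use only the ranking of sampled function values. They are standard tools for black-box optimisation and policy search [12, 21]. Their best-known representative, CMA-ES, controls its step size by cumulative step-size adaptation, introduced in [19]. The rule keeps an exponentially weighted sum of past steps, called the evolution path. It raises the step size when the path is longer than random selection would make it, and lowers the step size otherwise.

The strongest convergence theory concerns a different method, the elitist (1+1) strategy with the one-fifth success rule. Jägersküpper [13] bounds its running time on the sphere. Akimoto et al. [1] prove global linear convergence on a class containing all smooth strongly convex functions. Morinaga et al. [16, 17] give explicit rates.

Less is known about CSA. Arnold and Beyer [3] analyse it on the sphere using large-dimension approximations. Chotard et al. [7] prove that it raises the step size on linear functions, as intended. Touré et al. [22] show that, with the path switched off, the distance to the optimum has an almost sure exponential rate on scaling-invariant functions. The sign of that rate, which separates convergence from divergence, is obtained only by simulation. Gissler et al. [10] prove irreducibility with the path included, and note that the strongly convex theory covers only (1+1) selection. Gissler [9] transfers local convergence from quadratic models to smooth functions.

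These results leave a basic question open. *Does the evolution strategy with CSA converge on every smooth strongly convex function?* We answer it negatively, in three steps.

1. *A selection strength that switches.* The expected step is approximately the negative gradient times a positive, state-dependent factor. We construct a convex function on which the sign of one slowly moving coordinate changes this factor by a polynomial amount.

2. *An excess in path length.* Selection is then weak for long periods and strong in short bursts. A block of coordinates diffuses outwards during the weak periods and moves coherently inwards during the bursts. The bursts lengthen the path by more than confinement shortens it.

3. *Almost sure divergence.* The excess is uniform over the position and step size. Hence the step size, the distance to the minimiser and the objective value all grow geometrically (Theorem 5.1). This includes the default parameters of [11] (Corollary 5.2).

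The failures of CSA that have been analysed before are stagnation on ridges, under noise, or at constraints [3, 4, 8]. Our objective is smooth, noiseless and unconstrained, and the iterates escape to infinity. The result plays the role for CSA that [15] plays for Nelder–Mead and [20] for Adam. It concerns the isotropic strategy and makes no claim about covariance adaptation.

Section 2 defines the algorithm and the objective. Section 3 computes the expected step, Section 4 derives the excess in path length, and Section 5 proves divergence. Section 6 concludes. All proofs are in Appendix A.

## 2. A convergence problem for cumulative step-size adaptation

**Notation and conventions.** Norms are Euclidean, $s_+=\max(s,0)$, and $|E|$ is the Lebesgue measure or cardinality of a set. The sigma-field $\mathcal F_t$ contains the samples drawn before step $t$, and $\mathsf E_t$ is conditional expectation given $\mathcal F_t$.

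Assumption 2.1 introduces a number $\Lambda\ge2$, which is polylogarithmic in the dimension for standard parameters. We write $X\lesssim Y$ or $X=O(Y)$ when $|X|\le\Lambda^C Y$ for an absolute constant $C$. **These symbols therefore hide fixed powers of $\Lambda$.** We write $X\asymp Y$ when both $X\lesssim Y$ and $Y\lesssim X$.

### 2.1. Setting and assumptions

The parameters are a population size $\lambda\ge2$, weights $w_1\ge\dots\ge w_\lambda\ge0$ summing to one, a cumulation rate $c\in(0,1)$, and a damping $d$. Put
$$b=\|w\|,\qquad \rho=1-c,\qquad \gamma=\sqrt{c(2-c)}.$$
The state consists of a point $x_t\in\mathbb R^n$, a step size $\sigma_t>0$ and a path $p_t\in\mathbb R^n$.

At step $t$, the algorithm draws independent standard Gaussian vectors $z_{t,1},\dots,z_{t,\lambda}$. It sorts them as $z_{t,1:\lambda},\dots,z_{t,\lambda:\lambda}$ by increasing value of $f(x_t+\sigma_tz)$, and sets
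$$
\begin{aligned}
y_t&=b^{-1}\textstyle\sum_i w_i z_{t,i:\lambda}, & x_{t+1}&=x_t+b\sigma_ty_t,\\
p_{t+1}&=\rho p_t+\gamma y_t, & \sigma_{t+1}&=\sigma_t\exp\{(c/d)\,\varphi(p_{t+1})\}.
\end{aligned}\tag{1}
$$
We allow both standard choices,
$$\varphi(p)=\frac{\|p\|}{\mathsf E\|\mathcal N(0,I_n)\|}-1\qquad\text{and}\qquad\varphi(p)=\frac12\Big(\frac{\|p\|^2}{n}-1\Big).$$
Since $\sqrt{n-1}\le\mathsf E\|\mathcal N(0,I_n)\|\le\sqrt n$, both satisfy
$$
\varphi(p)\ge\frac{\|p\|}{\sqrt n}-1,\qquad\text{and}\qquad |\varphi(p)|\le3\Big|\frac{\|p\|}{\sqrt n}-1\Big|+\frac3n\quad\text{if }\|p\|\le2\sqrt n. \tag{2}
$$
No other property of $\varphi$ is used.

**Assumption 2.1 (Parameter range).** We have $n\ge3$, $w_1>w_2$, $d\ge1$, and
$$\frac1n\le c\le\Lambda^{-C_0},\qquad\text{where }\Lambda=\frac{\lambda\log n}{w_1-w_2}.$$

Here $C_0$ is a sufficiently large absolute constant, fixed after all other constants. Set
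$$K=\lfloor c^{-1/10000}\rfloor .$$
Then $K$ exceeds every fixed power of $\Lambda$ that occurs below, while $K^{50}\le c^{-0.005}$. The assumption also forces $n\ge2^{C_0}$.

### 2.2. The objective

**Definition 2.2 (Objective).** Let $m=K^{14}$ and write $x=(a,u,v,r)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^{n-m-2}$. Define
$$
\begin{aligned}
h(a,u)&=(a-\theta u)_+^2+(-a-\theta u)_+^2+\varepsilon_a a^2,\\
f(x)&=h(a,u)+\varepsilon_u u^2+\varepsilon_v\|v\|^2+\varepsilon_r\|r\|^2,
\end{aligned}\tag{3}
$$
where
$$\theta=\sqrt c\,K^{-12},\quad \varepsilon_a=K^{-4},\quad \varepsilon_u=cK^{-4},\quad \varepsilon_v=cK^{-9},\quad \varepsilon_r=n^{-200}.$$

The coordinate $a$ crosses a narrow valley and decides nearly every ranking. The valley floor is strongly curved when $u<0$ and nearly flat when $u>0$, so $u$ acts as a switch. The block $v$ supplies the excess in path length, and $r$ fills the remaining dimensions.

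Superscripts denote blocks, as in $y^a$ or $p^v$. We call $g(x)=2(0,\varepsilon_uu,\varepsilon_vv,\varepsilon_rr)$ the *slow gradient*.

**Lemma 2.3 (Elementary properties).**

1. The function $f$ is positively homogeneous of degree two and $2\varepsilon_r$-strongly convex. Its gradient is 5-Lipschitz, and its minimiser is $0$.
2. The map $a\mapsto h(a,u)$ is even and $2\varepsilon_a$-strongly convex. It is 2-strongly convex when $u\le0$, and it equals $\varepsilon_aa^2$ on $|a|\le\theta u$. Moreover,
$$2\varepsilon_a|a|\le\operatorname{sign}(a)\,\partial_ah\le5|a|,\qquad|\partial_uh|\le4\theta|a|+4\theta^2|u|.$$
3. If $q:\mathbb R\to\mathbb R$ is $C^1$ and $2\mu$-strongly convex, and $z$ is standard normal, then every Borel set $E$ satisfies
$$\mathsf P\{q(a+\sigma z)\in E\}\le\sigma^{-1}\sqrt{|E|/\mu}. \tag{4}$$

See Appendix A.1.

## 3. The selected step as a scaled gradient

Fix $x$ and $\sigma\in[1/2,2]$. Let $X=x+\sigma z$ for a standard Gaussian $z$, and let $F$ be the distribution function of $V=f(X)$. A sample at quantile $s$ receives the expected weight
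$$\Psi(s)=b^{-1}\sum_{i=1}^\lambda w_i\binom{\lambda-1}{i-1}s^{i-1}(1-s)^{\lambda-i}.$$
This quantile representation of ranking is standard [2, 18]. Define
$$\kappa=-\lambda\,\Psi'(F(V))\,F'(V)\ge0,\qquad\chi=\mathsf E\kappa .$$
We call $\chi$ the *selection strength*. It is large when near-ties between differently weighted samples are frequent, because a weak slope can then change the ranking.

**Proposition 3.1 (Mean-step identity).** We have $\mathsf Ey=-\sigma\,\mathsf E[\kappa\nabla f(X)]$. If $y^{\rm sl}$ denotes $y$ with its $a$-coordinate set to zero and $e_u$ is the $u$-th basis vector, then
$$
\begin{aligned}
\mathsf Ey^a&=-\sigma\chi\,\partial_ah(a,u)+O(\chi+n^{-40}),\\
\mathsf Ey^{\rm sl}&=-\sigma\chi\,\{g(x)+\partial_uh(a,u)\,e_u\}+O\big(\theta(\chi+n^{-40})\big).
\end{aligned}\tag{5}
$$

See Appendix A.2.1.

Call a state *tame* if $\sigma\in[1/2,2]$, $\|g(x)\|\le2c^{1/4}$ and $|a|\le K^6$. Put $A=\sqrt{8\log(2\Lambda)}$.

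**Proposition 3.2 (Two levels of selection strength).** Let $\sigma\in[1/2,2]$.

1. At every $x$, we have $(1+|a|+\|g(x)\|)^{-1}\lesssim\chi\lesssim K^4$.
2. If $u\le-\log n$, then $\chi\lesssim1$.
3. If the state is tame, $u\ge c^{-1/2}$ and $|a|\le A$, then $\chi\gtrsim K^4$.

See Appendix A.2.2.

The third statement requires $a$ to be near the valley floor. The next result shows that selection keeps returning it there.

**Proposition 3.3 (Motion across the valley).** At a tame state, $\mathsf E(y^u)^2\ge1/2$ and
$$\mathsf E|a+b\sigma y^a|-|a|\le-2/\Lambda+2\cdot\mathbf 1\{|a|\le A\}. \tag{6}$$

See Appendix A.2.3.

**Remark 3.4 (Informal mechanism).** The squared path length contains discounted inner products of successive steps. Such products are classical signals for step-size adaptation [5, 14]. Here each step carries the factor $\chi$. A constant factor would merely rescale the signal, but a fluctuating one can change the sign of its average.

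To see this, take a coordinate with unit noise that contracts at a rate $q_t\ll c$ with mean $\bar q$. Suppose that $q_t$ varies more slowly than the path and faster than the coordinate relaxes. The coordinate then has variance about $1/(2\bar q)$, and it contributes about
$$1+c^{-1}\big(q_t^2/\bar q-2q_t\big)$$
to $\mathsf E\|p_t\|^2$. For constant $q_t$ this is below one, which pushes the step size down. Its average exceeds one when the mean of $q_t^2$ exceeds $2\bar q^{\,2}$. The effect resembles transport driven by a state-dependent temperature [6]. This remark is not used in the proofs.

## 4. Intermittent selection and the length of the path

We now follow one block of iterations from any state with $\|p_0\|\le n^{10}$. Set
$$N_0=\lceil20c^{-1}\log n\rceil,\qquad N=\lceil K^6/c\rceil,\qquad T=K^7N,$$
so that $N_0\le N$ and $N+T\le n^2$.

Let $\hat r$ be a unit vector in the $r$-block parallel to $r_0$, chosen arbitrarily if $r_0=0$. Let $\Pi$ project orthogonally onto the complement of $\hat r$ within that block. Thus $\Pi$ has rank $n-m-3$ and $\Pi x_0=0$.

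Appendix A.3.1 defines a concentration event $\mathcal E$ with $\mathsf P(\mathcal E)\ge1-n^{-20}$. It also defines independent $\mathcal N(0,\Pi)$ vectors $\zeta_t$. Write $p_t^*=\gamma\sum_{j<t}\rho^{t-1-j}\zeta_j$ for their path.

**Proposition 4.1 (Unselected coordinates).** On $\mathcal E$, for $N_0\le t\le N+T$,
$$\|\Pi x_t\|\le n^{30}\sigma_t,\qquad\|\Pi p_t-p_t^*\|\le n^{-10},\qquad\|p_t^*\|=\sqrt n+O(1).$$

See Appendix A.3.2.

The drift of the step size is therefore decided by
$$Z_t=\|(I-\Pi)p_t\|^2,$$
whose mean under random selection would be about $m+3$. Call the run *quiet* if $Z_t\le c^{-0.35}$ for all $N<t\le T$. A run that is not quiet already has a large excess, so the main work concerns quiet runs. By homogeneity, we rescale $(x_t,\sigma_t)$ from time $N$ onwards so that $\sigma_N=1$. Let $\nu(s,t)$ count the times $j\in[s,t)$ with $|a_j|\le A$.

**Proposition 4.2 (Quiet runs settle in the valley).** Suppose that $\mathcal E$ holds and the run is quiet. Let $t_*=N+\lceil3/c\rceil$. For $t_*\le s\le t\le T$, the state at time $t$ is tame, $|a_t|\lesssim1$, and
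$$\nu(s,t)\ge(t-s)/(2\Lambda)-O(1).$$

See Appendix A.3.3.

Once the run has settled, $u_t$ makes long excursions below zero and is quickly pushed back when it rises above zero.

**Proposition 4.3 (Intermittency).** Suppose that $\mathcal E$ holds and the run is quiet. There is a set of times $S$ such that every interval $I\subset[2N,T)$ of $N$ consecutive times satisfies
$$
|S\cap I|\lesssim N/K^2,\qquad\sum_{t\in I}\chi_t\lesssim NK^2,\qquad\sum_{t\in I:\,u_t>0}\chi_t\gtrsim NK^2. \tag{7}
$$
If $j\ge2N$ and $u_j>0$, then $S$ contains every $t\le T$ with $j\le t\le j+\lceil1/c\rceil$.

See Appendix A.3.4.

A substantial part of all selection is thus concentrated in a fraction $O(K^{-2})$ of the time. This produces the excess.

**Proposition 4.4 (Excess path length).** On $\mathcal E$, whether or not the run is quiet,
$$\sum_{t=N+1}^{N+T}\min\{Z_t,c^{-0.35}\}\ge(m+K)\,T .$$

See Appendix A.3.5.

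## 5. Almost sure divergence

Proposition 4.4 places no condition on the position or step size at the start of the block. It can therefore be applied repeatedly along the whole trajectory.

**Theorem 5.1 (Geometric divergence).** Suppose that Assumption 2.1 holds, and run algorithm (1) on the smooth strongly convex function (3). For every initial state $(x_0,\sigma_0,p_0)$, almost surely,
$$
\liminf_{t\to\infty}\frac{\log\sigma_t}{t}\ge\frac{c}{dn},\qquad
\liminf_{t\to\infty}\frac{\log\|x_t\|}{t}\ge\frac{c}{dn},\qquad
\liminf_{t\to\infty}\frac{\log f(x_t)}{t}\ge\frac{2c}{dn}.
$$

See Appendix A.4.1.

The function depends only on $n$ and $c$. One objective therefore defeats every damping $d\ge1$, both choices of $\varphi$, and all admissible populations and weights.

**Corollary 5.2 (Default parameters).** Take the default parameters of [11]:
$$\lambda=4+\lfloor3\log n\rfloor,\qquad w_i\propto\Big(\log\frac{\lambda+1}{2}-\log i\Big)_+,\qquad \mu_{\rm eff}=b^{-2},$$
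$$c=\frac{\mu_{\rm eff}+2}{n+\mu_{\rm eff}+5},\qquad d=1+c+2\Big(\sqrt{\frac{\mu_{\rm eff}-1}{n+1}}-1\Big)_+ .$$
The conclusion of Theorem 5.1 holds for all sufficiently large $n$. The same is true with $c=n^{-1/2}$, and with any fixed $\lambda\ge2$ and fixed weights satisfying $w_1>w_2$.

See Appendix A.4.2.

The Hessian of $f$ is discontinuous, but divergence does not depend on this.

**Corollary 5.3 (Analytic objectives).** Suppose that Assumption 2.1 holds. For every initial state and every $\delta>0$, there is a real-analytic function with Hessian between $2\varepsilon_rI$ and $5I$ on which the conclusion of Theorem 5.1 holds with probability at least $1-\delta$.

See Appendix A.4.3.

**Remark 5.4 (Scope).** The exponents were chosen to shorten the proof. The resulting dimension threshold is far beyond practical sizes, and the condition number is of order $n^{200}$. The theorem does not cover equal leading weights, or the pathless case $c=1$ studied in [22].

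## 6. Conclusion

Smoothness and strong convexity guarantee linear convergence for the one-fifth success rule. For cumulative step-size adaptation they do not even guarantee bounded iterates. The cause is the state-dependent factor that ranking places in front of the gradient. When this factor is intermittent, the path reports positive correlation between steps while the iterates drift away from the minimiser.

A general convergence theorem for CSA must therefore restrict the objective further or change the algorithm. We do not know whether divergence can occur with a condition number independent of the dimension, or when the covariance matrix is also adapted.

## Appendix A. Proofs

Throughout, $\alpha_t=b\sigma_t$ and $\eta_t=y_t-\mathsf E_ty_t$. Note that $\lambda^{-1/2}\le b\le1$. The step $y_t$ combines the samples with coefficients of unit Euclidean norm, so every unit vector $e$ satisfies
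$$\langle y_t,e\rangle^2\le\textstyle\sum_k\langle z_{t,k},e\rangle^2. \tag{8}$$
In particular $\|\mathsf E_ty_t\|\le\sqrt\lambda$. Gaussian tails at level $\frac12\log n$ are smaller than every fixed power of $1/n$ used below.

### A.1. Proof for Section 2: Lemma 2.3

Each squared hinge is convex and $C^1$. Away from the lines $a=\pm\theta u$, the Hessian of their sum lies between $0$ and $\operatorname{diag}(4,4\theta^2)$. Its $(a,a)$ entry is twice the number of active hinges, and at least one hinge is active when $u\le0$. Items 1 and 2 follow from these facts, evenness in $a$, and the formula
$$\partial_uh=-2\theta\{(a-\theta u)_++(-a-\theta u)_+\}.$$

For item 3, strong convexity gives $|q'|\ge2\sqrt{\mu(q-\min q)}$. On each side of the minimiser, the preimage of $E$ therefore has measure at most
$$\int_0^{|E|}\frac{\mathrm ds}{2\sqrt{\mu s}}=\sqrt{|E|/\mu}.$$
The density of $a+\sigma z$ is at most $1/(2\sigma)$. ∎

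### A.2. Proofs for Section 3: the selected step

#### A.2.1. Proof of Proposition 3.1

A non-central chi-squared variable with at least two degrees of freedom has density at most $1/2$. Conditioning on all coordinates outside the $v$-block therefore gives $F'\le2/\varepsilon_v\le n^2$. Differentiating the Bernstein polynomial $\Psi$ gives
$$(w_1-w_2)(1-s)^{\lambda-2}\le-\Psi'(s)\le\lambda. \tag{9}$$
Thus $0\le\kappa\le\lambda^2n^2$.

By exchangeability, $\mathsf Ey=\lambda\,\mathsf E[\Psi(F(V))\,z]$. The function $z\mapsto\Psi(F(f(x+\sigma z)))$ is bounded and locally Lipschitz, and its gradient grows at most linearly. The chain rule holds almost everywhere because $V$ has a density. Gaussian integration by parts yields $\mathsf Ey=-\sigma\mathsf E[\kappa\nabla f(X)]$.

The $a$-coordinate of $\nabla f(X)-\nabla f(x)$ is $O(\|z\|_\infty)$. The remaining part has norm
$$O\big((\theta+\varepsilon_u+\varepsilon_v\sqrt m+\varepsilon_r\sqrt n)\,\|z\|_\infty\big)=O(\theta\|z\|_\infty).$$
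Splitting at $\|z\|_\infty=\log n$ gives $\mathsf E[\kappa\|z\|_\infty]\lesssim\chi+n^{-40}$, which proves (5). ∎

#### A.2.2. Proof of Proposition 3.2

*Step 1: upper bounds.* By (9), $\chi\le\lambda^2\int(F')^2$. Suppose that a sub-probability density $\phi\le n^2$ satisfies $\int_E\phi\le2\sqrt{|E|/\mu}$ for every Borel set $E$. For $E_s=\{\phi>s\}$ we get $s|E_s|\le2\sqrt{|E_s|/\mu}$, and hence $\int_{E_s}\phi\le4/(\mu s)$. Therefore
$$\int\phi^2=\int_0^{n^2}\Big(\int_{E_s}\phi\Big)\mathrm ds\le1+\frac{8\log n}{\mu}.$$
Applying (4) conditionally on all coordinates but $a$ shows that $F'$ qualifies with $\mu=\varepsilon_a$. This gives $\chi\lesssim K^4$.

If $u\le-\log n$, split $F'=\phi_1+\phi_2$ according to whether $X^u\le0$ or $X^u>0$. Then $\phi_1$ qualifies with $\mu=1$, while $\int\phi_2^2\le n^2\,\mathsf P(X^u>0)\le1$. This proves item 2.

*Step 2: the general lower bound.* If $F\le1/(2\lambda)$ on an interval $I$, then (9) and Cauchy–Schwarz give
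$$\chi\gtrsim\int_I(F')^2\ge\frac{\mathsf P(V\in I)^2}{|I|}. \tag{10}$$
By the Gaussian Poincaré inequality, the standard deviation of $V$ is $O(1+\|\nabla f(x)\|)$. By Lemma 2.3 and $\theta^2\le\varepsilon_u$, this is $O(1+|a|+\|g\|)$. Let $I$ run between the quantiles of orders $1/(4\lambda)$ and $1/(2\lambda)$. Chebyshev's inequality gives $|I|\lesssim1+|a|+\|g\|$, and (10) completes item 1.

*Step 3: the flat floor.* Write
$$V=V_0+h(X^a,u)+R,\qquad V_0=f(x)-h(a,u), \tag{11}$$
where
$$R=\sigma\langle g,z\rangle+\sigma^2\{\varepsilon_u(z^u)^2+\varepsilon_v\|z^v\|^2+\varepsilon_r\|z^r\|^2\}+h(X^a,X^u)-h(X^a,u).$$
At a tame state, $\theta^2|u|\le\varepsilon_u|u|\le c^{1/4}$. Hence $|R|\lesssim c^{1/4}$, and so $|R|\le c^{1/5}$, except with probability $n^{-100}$. The same holds conditionally on any value of $X^a$ in $[-1,1]$.

Let $\ell=K^{-12}$, so that $\ell\le\theta u$ and $\varepsilon_a\ell^2\ge c^{1/5}$. Take $I=V_0+[-\varepsilon_a\ell^2,\,2\varepsilon_a\ell^2]$. When $|X^a|\le\ell$, we have $0\le h(X^a,u)\le\varepsilon_a\ell^2$. Therefore
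$$\mathsf P(V\in I)\ge\tfrac12\,\mathsf P(|X^a|\le\ell)\gtrsim\ell\,\mathrm e^{-4A^2}\gtrsim\ell .$$
Since $h(X^a,u)\ge\varepsilon_a(X^a)^2$, on $I$ we also have
$$F\le\mathsf P(|X^a|\le\sqrt3\,\ell)+n^{-100}\le1/(2\lambda).$$
Now (10) gives $\chi\gtrsim\ell^2/(\varepsilon_a\ell^2)=K^4$. ∎

#### A.2.3. Proof of Proposition 3.3

By (4), two independent copies of $h(X^a,u)$ lie within $2c^{1/5}$ of each other with probability at most $4K^2c^{1/10}$. By (11), the ranking therefore agrees with the ranking by $|X^a|$, except with probability at most $c^{1/12}$. Under the latter ranking, $y^u$ is standard normal. Cauchy–Schwarz then gives $\mathsf E(y^u)^2\ge1/2$.

Let $s_1\le\dots\le s_\lambda$ be the sorted values of $|X^a|$, with mean $\bar s$. Under the ranking by $|X^a|$,
$$|a+b\sigma y^a|\le\sum_iw_is_i=\bar s-\frac1\lambda\sum_{i<j}(w_i-w_j)(s_j-s_i)\le\bar s-\frac{w_1-w_2}{\lambda}(s_\lambda-s_1).$$
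We have $\mathsf E\bar s\le|a|+2\mathrm e^{-a^2/8}$. The density of $|X^a|$ is at most 2, so $\mathsf E(s_\lambda-s_1)\ge1/16$. Disagreement between the two rankings changes the expectation by $O(c^{1/24})$. Since $\log n\ge64$,
$$\mathsf E|a+b\sigma y^a|-|a|\le2\mathrm e^{-a^2/8}-3/\Lambda .$$
For $|a|>A$ the first term is at most $1/\Lambda$, which proves (6). ∎

### A.3. Proofs for Section 4: intermittent selection

#### A.3.1. The concentration event and a summation lemma

Let $y_t^*$ be the step obtained by ranking the same samples by $f-\varepsilon_r\|\Pi\,\cdot\|^2$. This ranking does not involve the vectors $\Pi z_{t,k}$. Hence the vectors $\zeta_t=\Pi y_t^*$ are independent with law $\mathcal N(0,\Pi)$.

The event $\mathcal E$ requires the following up to time $N+T$.

**(E1)** All coordinates of all samples, and all $\langle z_{t,k},\hat r\rangle$, are at most $\log n$ in modulus. Also $\|y_t^v\|=\sqrt m+O(1)$, and $\|p_t^*\|=\sqrt n+O(1)$ for $t\ge N_0$.

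**(E2)** We have $y_t=y_t^*$ at every step with $\|\Pi x_t\|\le n^{30}\sigma_t$.

**(E3)** Consider an $\mathcal F_{t+1}$-measurable sequence with $|\xi_t|\le s_t\{1+\sum_k\langle z_{t,k},e_t\rangle^2\}$, where $s_t$ and the unit vector $e_t$ are $\mathcal F_t$-measurable. For each of the at most $n^5$ such sequences used below,
$$\Big|\sum_{t\in I}(\xi_t-\mathsf E_t\xi_t)\Big|\lesssim1+\Big(\sum_{t\in I}s_t^2\Big)^{1/2}$$
on every interval $I$ with $\sum_Is_t^2\le n^{20}$. By (8), this covers predictable linear functions of $y_t$ and their squares.

Each requirement fails with probability at most $n^{-21}$.

For (E1), use Gaussian concentration and the following standard fact. The singular values of an $m\times\lambda$ Gaussian matrix lie in $\sqrt m\pm(\sqrt\lambda+s)$ with probability at least $1-2\mathrm e^{-s^2/2}$.

For (E2), the removed term is at most $4n^{-140}\sigma_t^2$ whenever $\|z\|\le n$. By (4), it changes a given step's ranking with conditional probability at most $n^{-60}$.

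For (E3), truncate at $\max_k|\langle z_{t,k},e_t\rangle|\le\log n$, which changes conditional means by at most $s_tn^{-100}$. Apply the Azuma–Hoeffding inequality, stopping before $\sum s_t^2$ exceeds a given dyadic level. Then take a union bound over levels, intervals and sequences.

**Lemma A.1.** Suppose that $Y_{j+1}=(1-k_j)Y_j+\xi_j$ for $s\le j<t$, with $k_j\in[0,1]$. Suppose also that $|\sum_{j=i}^{t-1}\xi_j|\le H\sqrt{t-i}$ for all $i\in[s,t]$. Put $\Phi_i=\prod_{j=i}^{t-1}(1-k_j)$. Then
$$|Y_t-\Phi_sY_s|\le H\sqrt{t-s}.$$
If $\Phi_i\le2\mathrm e^{-(t-i)/\tau}$ for all $i$, with $\tau\ge1$, then also $|Y_t-\Phi_sY_s|\le2H\sqrt\tau$.

*Proof.* We have
$$Y_t-\Phi_sY_s=\sum_j\Phi_{j+1}\xi_j=\int_0^1\sum_{j:\,\Phi_{j+1}>\beta}\xi_j\;\mathrm d\beta .$$
The inner index set is a terminal interval of $[s,t)$. In the second case its length is at most $1+\tau\log(2/\beta)$. Integrate, using Jensen's inequality. ∎

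#### A.3.2. Proof of Proposition 4.1

We prove $\|\Pi x_t\|\le n^{30}\sigma_t$ by induction, starting from $\Pi x_0=0$. Suppose that it holds before time $t$. By (E2), $\Pi p_j=p_j^*+\rho^j\Pi p_0$ for $j\le t$. Since $\rho^{N_0}\le n^{-20}$, this gives the second claim up to time $t$. The third claim is part of (E1).

By (2), $\varphi(p_j)\ge-1$ for $j<N_0$, and $\varphi(p_j)\ge-O(n^{-1/2})$ afterwards. As $d\ge1$ and $c(N+T)\lesssim K^{13}$, it follows that $\sigma_j\le n^{21}\sigma_t$ for $j\le t$. By (E1), $\|y_j\|\le n$. Hence
$$\|\Pi x_t\|\le\sum_{j<t}\sigma_j\|y_j\|\le n^{24}\sigma_t,$$
which completes the induction. ∎

#### A.3.3. Proof of Proposition 4.2

*Step 1: a quiet run moves little.* By Proposition 4.1 and $c\ge1/n$, we have $\|p_t\|=\sqrt n+O(1)$ on $(N,T]$. By (2), the total variation of $\sigma_t$ on $[N,T]$ is then at most $n^{-1/3}$. In particular $\sigma_t\in[1/2,2]$.

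The path recursion gives
$$\gamma\sum_{j=s}^{t-1}y_j=p_t-p_s+c\sum_{j=s}^{t-1}p_j .$$
Apply $I-\Pi$ and sum by parts against $\alpha_j$. For $s,t\in(N,T]$, we obtain
$$\|(I-\Pi)(x_t-x_s)\|\le2c^{-0.675}(2+cT)\le c^{-0.68}. \tag{12}$$
Let $g_0=(I-\Pi)g(x_{N+1})$. By (12) and Proposition 4.1, $\|g(x_t)-g_0\|\le c^{0.3}$ on $(N,T]$.

*Step 2: a tame state is reached.* Let $\hat g=g_0/\|g_0\|$ if $\|g_0\|\ge c^{1/4}$, and let $\hat g=0$ otherwise. Define
$$G(x)=\langle\hat g,x\rangle+c^{0.3}|a|.$$
We claim that, for $t\in(N,T]$,
$$\mathsf E_tG(x_{t+1})-G(x_t)\le-c^{0.31}\quad\text{whenever }\hat g\ne0\text{ or }|a_t|>K^5. \tag{13}$$

Drop the time index. If $\hat g\ne0$, then $\|g\|\ge c^{1/4}/2$ and $\langle\hat g,g\rangle\ge0.9\|g\|$. Also $|\partial_uh|\le4\theta|a|+2K^{-20}\|g\|$. So (5) gives
$$\langle\hat g,\mathsf Ey\rangle\le-\sigma\chi\,(\|g\|/2-4\theta|a|)+O(n^{-40}). \tag{14}$$

Suppose first that $\hat g\ne0$ and $|a|\le K^5$. Then $4\theta|a|\le\|g\|/4$, and Proposition 3.2 gives $\chi\|g\|\gtrsim c^{1/4}K^{-5}$. The linear part of $G$ thus has drift at most $-c^{0.26}$. The other part has drift $O(c^{0.3})$, so (13) holds.

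Suppose next that $|a|>K^5$. The contribution from a sign change of $a$ is $O(n^{-40})$. Since $\varepsilon_a|a|\ge K$, equation (5) bounds the drift of $|a|$ by $-\alpha\sigma\chi\varepsilon_a|a|+O(n^{-40})$. Combine this with (14) and $8\theta\le c^{0.3}\varepsilon_a$. The drift of $G$ is at most
$$-\tfrac12\alpha\sigma\chi\,\big(c^{0.3}\varepsilon_a|a|+\|g\|\mathbf 1\{\hat g\ne0\}\big)+O(n^{-40}).$$
If $\hat g=0$, then $\|g\|\le1$. In either case the lower bound on $\chi$ makes the magnitude of the first term $\gtrsim c^{0.3}\varepsilon_a$. This proves (13).

If (13) applied at each of the first $\lceil1/c\rceil$ times after $N$, then (E3) would force $G$ to fall by at least $c^{-0.69}-O(c^{-1/2})$. This contradicts (12). Hence $\hat g=0$, so that $\|g(x_t)\|\le2c^{1/4}$ throughout $(N,T]$. Moreover, $|a_{t_1}|\le K^5$ for some $t_1\in(N,N+\lceil1/c\rceil]$.

*Step 3: tameness persists.* Suppose that the states in $[s,t)$ are tame. Apply (6) and (E3), and bound the fluctuation $O(\sqrt{t-s})$ by $(t-s)/\Lambda+O(1)$. This gives
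$$|a_t|-|a_s|\le-(t-s)/\Lambda+2\nu(s,t)+O(1). \tag{15}$$
Take $s$ to be the last time in $[t_1,t)$ with $|a_s|\le A$, or $s=t_1$ if there is none. Then
$$|a_t|\le\big(K^5-(t-t_1)/\Lambda\big)_++O(1).$$
By induction the state remains tame, and $|a_t|\lesssim1$ from time $t_*$ onwards. Substituting this bound into (15) gives the estimate for $\nu$. ∎

#### A.3.4. Proof of Proposition 4.3

*Step 1: the recursion for the switch.* On $[t_*,T]$, Propositions 3.2 and 4.2 give $1\lesssim\chi_t\lesssim K^4$. Write $\partial_uh=4\vartheta\theta^2u+O(\theta|a|)$ with $|\vartheta|\le1$. Then (5) yields
$$
u_{t+1}=(1-k_t)u_t+\alpha_t\eta_t^u+\delta_t,\qquad k_t\asymp cK^{-4}\chi_t,\qquad|\delta_t|\lesssim\sqrt c\,K^{-8}. \tag{16}
$$
In particular $k_t\in[0,1]$. An interval $I$ of length at most $T$ satisfies $\sum_I|\delta_t|\lesssim\sqrt{|I|}$. With (E3), Lemma A.1 therefore applies with $H=O(1)$.

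*Step 2: the range of the switch.* We always have $k_t\gtrsim cK^{-4}$, and tameness gives $|u_{t_*}|\le n$. By time $2N$ this initial value has been contracted below one. Lemma A.1 with $\tau\lesssim K^4/c$ therefore gives
$$|u_t|\le B_2\quad\text{on }[2N,T],\qquad\text{for a deterministic }B_2\asymp K^2/\sqrt c .$$

On a stretch of times with $u_j>c^{-1/2}$, item 3 of Proposition 3.2 gives $\sum_{j=i}^{t-1}k_j\gtrsim c\,\nu(i,t)$. By Proposition 4.2, Lemma A.1 then applies with $\tau\lesssim1/c$. A maximal such stretch starts either at $t_*$ or at height at most $c^{-1/2}+O(1)$. Hence $(u_t)_+\lesssim c^{-1/2}$ on $[2N,T]$.

If $j\ge2N$ and $u_j>0$, the first bound of Lemma A.1 now gives $|u_t|\lesssim c^{-1/2}$ for the next $\lceil1/c\rceil$ steps. Choose a deterministic $B_1\asymp c^{-1/2}$ that dominates these last two bounds, and set
$$S=\{t:u_t\ge-B_1\}.$$
This gives the last assertion of the proposition.

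*Step 3: the upper bounds in (7).* Let $\psi$ be the convex function whose derivative is $-1$ below $-2B_1$, is $0$ above $2B_1$, and is linear in between. Put $\Delta_t=u_{t+1}-u_t$. By (E1), $|\Delta_t|\le B_1$, so
$$\psi(u_{t+1})-\psi(u_t)\ge\psi'(u_t)\Delta_t+\frac{\Delta_t^2}{8B_1}\mathbf 1\{t\in S\}.$$

Consider the drift term $-k_tu_t\psi'(u_t)$. It is non-negative when $u_t\ge0$. It is $O(c)$ when $-\log n<u_t<0$. When $u_t\le-\log n$, item 2 of Proposition 3.2 shows that it is $O(cK^{-4}B_2)=O(\sqrt c\,K^{-2})$.

Summing over $I$ and using (E3) and (16),
$$\sum_{t\in S\cap I}\Delta_t^2\lesssim B_1\big(B_2+N\sqrt c\,K^{-2}+\sqrt N\big)\lesssim N/K^2 .$$
Now $\Delta_t=\alpha_ty_t^u$ with $\alpha_t\asymp1$. Proposition 3.3 and (E3) give
$$\sum_{t\in S\cap I}(y_t^u)^2\ge\tfrac12|S\cap I|-O(\sqrt N).$$
Hence $|S\cap I|\lesssim N/K^2$. Since $\chi_t\lesssim K^4$ on $S$ and $\chi_t\lesssim1$ off $S$, the second bound in (7) follows.

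*Step 4: the lower bound in (7).* The increment of $(u_t+B_2)^2$ is $2(u_t+B_2)\Delta_t+\Delta_t^2$. Because $0\le u_t+B_2\le2B_2$ and $u_t\le B_1$,
$$-2k_tu_t(u_t+B_2)\ge-4B_1B_2k_t\mathbf 1\{u_t>0\}.$$
Summing over $I$ gives
$$\sum_{t\in I}\Delta_t^2\le4B_2^2+O(B_2\sqrt N)+4B_1B_2\sum_{t\in I:\,u_t>0}k_t .$$
The left side is $\gtrsim N$, again by Proposition 3.3 and (E3). The first two terms on the right are $O(N/K)$. The last sum is therefore $\gtrsim Nc/K^2$. Dividing by $cK^{-4}$ proves the claim. ∎

#### A.3.5. Proof of Proposition 4.4

*Step 1: runs that are not quiet.* Suppose that $Z_t>c^{-0.35}$ for some $t\in(N,T]$. By (E1), $\|(I-\Pi)y_j\|\lesssim K^7$. For $0\le s\le c^{-0.67}$, it follows that
$$\sqrt{Z_{t+s}}\ge\rho^sc^{-0.175}-O(s\sqrt c\,K^7)\ge\tfrac12c^{-0.175}.$$
These times contribute at least $c^{-1.02}/4\ge K^{200}/(4c)$, which exceeds $(m+K)T$.

From now on the run is quiet. On $[t_*,T]$, equation (5) gives
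$$\mathsf E_ty_t^v=-q_tv_t+O(\sqrt c\,K^{-8}),\qquad q_t=2\sigma_t\varepsilon_v\chi_t\lesssim cK^{-5}. \tag{17}$$
Lemma A.1 applies to each coordinate of $v$, with $k_t=\alpha_tq_t$ and $H=O(1)$. For each interval $I$ as in (7),
$$\sum_{t\in I}q_t\lesssim K^{-1},\qquad\sum_{t\in I:\,u_t>0}q_t\gtrsim K^{-1}. \tag{18}$$

*Step 2: diffusion keeps $v$ large.* Let $3N\le t\le T$, $s=t-N$ and $L=\max_{s\le j\le t}\|v_j\|$. Lemma A.1 gives $L^2\le2\|v_s\|^2+O(mN)$. Expand the increments of $\|v_j\|^2$ and use (17), (18) and (E3):
$$\|v_t\|^2\ge\|v_s\|^2+\sum_{j=s}^{t-1}\alpha_j^2\|y_j^v\|^2-O\big(L^2/K+L\sqrt N\big).$$
The sum is $\gtrsim mN$ by (E1). Since $L\sqrt N\le L^2/K+KN$, the error is $O\big((\|v_s\|^2+mN)/K\big)$. Hence
$$\|v_t\|^2\gtrsim mN\qquad\text{on }[3N,T]. \tag{19}$$

*Step 3: a pointwise bound on the path.* Fix $t\in[4N,T]$ and now put $s=t-N_0$. Define
$$Q_t=\sum_{j=s}^{t-1}\rho^{t-1-j}q_j\lesssim K^{-5},\qquad M_j=\gamma\sum_{i=s}^{j-1}\rho^{j-1-i}\eta_i^v\quad(s\le j\le t).$$
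By (E3), $\|M_j\|\lesssim\sqrt m$ and $|\langle M_t,v_s\rangle|\lesssim\|v_s\|$. Moreover,
$$\|M_t\|^2=\sum_{j=s}^{t-1}\rho^{2(t-1-j)}\big(\gamma^2\|\eta_j^v\|^2+2\rho\gamma\langle M_j,\eta_j^v\rangle\big)=m+O(\sqrt m).$$
Here we used $\|\eta_j^v\|=\sqrt m+O(1)$ for the first term and (E3) for the second.

By Lemma A.1 and (18), each $v_j$ with $s\le j<t$ equals a multiple of $v_s$, with factor in $[1/2,1]$, plus a vector of norm $O(\sqrt{m/c})$. Insert this and (17) into the path recursion. The term $\rho^{N_0}p_s^v$ is negligible, so
$$p_t^v=M_t-\beta v_s+R_t,\qquad\beta\ge\tfrac12\gamma Q_t,\qquad\|R_t\|\lesssim1+Q_t\sqrt m .$$
The cross terms that involve $\beta v_s$ are $O\big(\beta\|v_s\|(1+\|R_t\|)\big)$. Young's inequality therefore gives
$$\|p_t^v\|^2\ge\|M_t\|^2+\tfrac12\beta^2\|v_s\|^2-O\big(1+\|R_t\|^2+\|R_t\|\sqrt m\big).$$
By (19), there is an absolute constant $C$ such that
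$$\|p_t^v\|^2\ge m+\Lambda^{-C}cmN\,Q_t^2-O\big(\sqrt m+mQ_t\big). \tag{20}$$

*Step 4: summation.* Let $I\subset[4N,T)$ consist of $N$ consecutive times. By (18),
$$\sum_{t\in I}Q_t\lesssim\frac1{cK}.$$

Each $j\in I$ with $u_j>0$ contributes $\gtrsim q_j/c$ to the sum of $Q_t$ over the following $\lceil1/c\rceil$ times. By Proposition 4.3, those times belong to $S$. We discard the last $\lceil1/c\rceil$ indices $j$ of $I$, whose $q$-mass is only $O(K^{-5})$. Then (18) gives
$$\sum_{t\in S\cap I}Q_t\gtrsim\frac1{cK}.$$
By Cauchy–Schwarz and $|S\cap I|\lesssim N/K^2$,
$$\sum_{t\in I}Q_t^2\gtrsim\frac{1}{c^2N}.$$

The term of (20) that contains $Q_t^2$ thus sums to $\gtrsim m/c$. The errors sum to
$$O\big(N\sqrt m+m/(cK)\big)=O\big(m/(cK)\big),$$
which is smaller by a factor of order $K$. Since $N\le2K^6/c$, there is an absolute constant $C'$ with
$$\sum_{t\in I}\|p_t^v\|^2\ge mN\,(1+\Lambda^{-C'}K^{-6}).$$

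The range $[4N,T)$ contains $K^7-4$ disjoint intervals of this kind. On that range $\|p_t^v\|^2\le Z_t\le c^{-0.35}$. The required sum is therefore at least
$$(K^7-4)\,mN\,(1+\Lambda^{-C'}K^{-6})\ge mT+mN\ge(m+K)T.$$
∎

### A.4. Proofs for Section 5: divergence

#### A.4.1. Proof of Theorem 5.1

Put $\omega=c/(dn)$.

*Step 1: positive drift over a block.* Assume $\|p_0\|\le n^{10}$, and let
$$D=\min\{1,\log(\sigma_{N+T}/\sigma_N)\}.$$
By (2), $D\ge-cT/d$ always. On $\mathcal E$, Proposition 4.1 gives, for $N<t\le N+T$,
$$\|p_t\|\ge\|p_t^*\|-n^{-10}+(1-n^{-1/3})\,\frac{\min\{Z_t,c^{-0.35}\}}{2\sqrt n}.$$
Define
$$D^*=\frac cd\bigg[\sum_{t=N+1}^{N+T}\Big(\frac{\|p_t^*\|}{\sqrt n}-1\Big)+\frac{(m+K-1)T}{2n}\bigg].$$
On $\mathcal E$ we have $D^*\le1$. Hence (2) and Proposition 4.4 give $D\ge D^*$ on $\mathcal E$.

The vector $p_t^*$ has law $\mathcal N(0,(1-\rho^{2t})\Pi)$. For $t>N$,
$$\mathsf E\|p_t^*\|\ge\sqrt{n-m-4}-n^{-10}\ge\sqrt n\,\Big(1-\frac{m+6}{2n}\Big).$$
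Thus $\mathsf ED^*\ge(K-7)\,\omega T/2\ge3\omega T$. The $L^2$ norm of $D^*$ is at most $3cT/d$, and $\mathsf P(\mathcal E^c)\le n^{-20}$. Cauchy–Schwarz on $\mathcal E^c$ gives
$$\mathsf ED\ge2\omega T .$$

*Step 2: repeated blocks.* Now let the initial state be arbitrary, and set
$$D_j=\min\{1,\log(\sigma_{N+(j+1)T}/\sigma_{N+jT})\}.$$
By Step 1 and the Markov property,
$$\mathsf E_{jT}D_j\ge2\omega T-\frac{2cT}{d}\,\mathbf 1\{\|p_{jT}\|>n^{10}\}.$$

Extend the samples independently to negative times. Then $\|p_t\|\le\rho^t\|p_0\|+Y_t$, where
$$Y_t=\gamma\sum_{i\ge0}\rho^i\Big(\sum_k\|z_{t-1-i,k}\|^2\Big)^{1/2}.$$
The sequence $(Y_{jT})_j$ is stationary and ergodic, with mean at most $\sqrt{2\lambda n/c}\le n^2$. By the ergodic theorem and Markov's inequality, the indicator above has upper frequency at most $n^{-7}$ almost surely.

The variables $D_j-\mathsf E_{jT}D_j$ are bounded. Since $D_j$ is $\mathcal F_{(j+2)T}$-measurable, they form martingale differences along even $j$ and along odd $j$. Their averages therefore tend to zero almost surely, and
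$$\liminf_{J\to\infty}\frac1J\sum_{j<J}D_j\ge\omega T.$$
Within a block, $\log\sigma_t$ falls by at most $cT$. Hence $\liminf t^{-1}\log\sigma_t\ge\omega$.

*Step 3: from the step size to the iterate.* For each fixed permutation of the samples, the corresponding step is standard Gaussian. A union bound over permutations gives
$$\mathsf P\big(\|x_{t+1}\|\le b\sigma_t/t\mid\mathcal F_t\big)\le\lambda!\;t^{-2}.$$
By the Borel–Cantelli lemma, $\|x_{t+1}\|>b\sigma_t/t$ for all large $t$, almost surely. This proves the second claim. The third follows from $f(x)\ge\varepsilon_r\|x\|^2$. ∎

#### A.4.2. Proof of Corollary 5.2

For the default weights, $w_1-w_2\ge\log2/(\lambda\log\lambda)$. Thus $\Lambda$ is bounded by a fixed power of $\log n$, as it is for fixed $\lambda$ and weights. Since $1\le\mu_{\rm eff}\le\lambda$, both choices of $c$ lie in $[1/n,n^{-1/2}]$ for large $n$. Also $d\ge1$. Assumption 2.1 therefore holds for all sufficiently large $n$. ∎

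#### A.4.3. Proof of Corollary 5.3

For $s>0$, let $f_s(x)=\mathsf Ef(x+sz)$ with $z$ standard Gaussian. This function is real-analytic, has the stated Hessian bounds, and satisfies $0\le f_s-f\le5ns^2/2$.

Run the algorithm on $f$. By (4), the conditional probability that $f_s$ would rank the samples of step $t$ differently is at most $Ls/\sigma_t$, where $L=\lambda^2\sqrt{5n/\varepsilon_a}$. Theorem 5.1 gives $\sum_t\sigma_t^{-1}<\infty$ almost surely. Choose $B$ so that this sum exceeds $B$ with probability at most $\delta/2$.

The probability of a disagreement at some step with $\sum_{j\le t}\sigma_j^{-1}\le B$ is at most $LsB$. Take $s=\delta/(2LB)$. With probability at least $1-\delta$, the runs on $f$ and $f_s$ then coincide at all times. ∎
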